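# A short proof of the tradeoff between soundness, completeness, and convexity in linear multiple-instance classification

Claude

*Autonomous unpublished manuscript*

**Abstract** Doran and Ray (2014) showed that no optimization program for learning hyperplanes in ℝⁿ from multiple-instance (MI) data is sound, complete, and convex, provided that solutions are mapped to hyperplanes continuously. We prove this theorem with three instances and one use of the intermediate value theorem: between two solutions of opposite slope lies a solution of slope zero, which cannot tell two bags apart. The set of consistent hyperplanes never has to be described. We then show, separately, that our dataset is the smallest on which the three properties conflict. Finally, we find that for a fixed kernel the impossibility holds exactly when the set of feature vectors is affinely dependent.

**Keywords** Multiple-instance learning · Support vector machines · Convexity

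## 1 Introduction

A laboratory test can show that a molecule binds to a protein without showing which of its shapes is responsible. Multiple-instance (MI) learning was introduced to handle data of this kind (Dietterich et al. 1997). Labels are attached to *bags* of *instances*, and a bag is positive exactly when it contains a positive instance.

Support vector machines (SVMs) have been adapted to this setting in many ways (Andrews et al. 2003; Bunescu and Mooney 2007; Mangasarian and Wild 2008). Doran and Ray (2014) compared such formulations by means of three properties. A formulation is *sound* if its zero-loss solutions fit the data, *complete* if every hyperplane that fits the data comes from a zero-loss solution, and *convex* if its feasible region and objective are convex. Their main theorem says that the three are incompatible. Their proof, the only one we know of, determines the consistent hyperplanes of a four-instance dataset and observes that they form a set that is not path-connected.

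In this work, we prove the same theorem from two explicit classifiers and the fact that a constant classifier cannot separate two bags. The whole proof is one paragraph of Sect. 3. Section 4, on which the proof does not depend, shows that neither a smaller dataset nor an obstruction other than disconnectedness is available, and identifies the kernels to which the theorem extends.

## 2 Consistency, soundness, and completeness

We use the framework of Doran and Ray (2014). A dataset is a finite list of finite, nonempty bags of instances in ℝⁿ, each bag labeled positive or negative. We identify a hyperplane (w, b) with the classifier f(x) = ⟨w, x⟩ + b, and write 𝓗 = ℝⁿ × ℝ for the space of hyperplanes.

**Definition 1** (Consistency) A classifier f is *consistent* with a dataset if f ≥ 1 on some instance of each positive bag, called a *witness*, and f ≤ −1 on all instances of negative bags. It is *strongly consistent* if, in addition, |f| ≥ 1 on every instance. The set of consistent classifiers is denoted by 𝓒.

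An *MI optimization program* assigns to each dataset a problem

$$\min_{s\in\mathcal F}\ \lambda\Omega(s)+\ell(s)$$

and a continuous map μ : 𝓢 → 𝓗 from solutions to hyperplanes. Here the solution space 𝓢 is a real topological vector space, 𝓕 ⊆ 𝓢 is the feasible region, Ω is a regularizer, and ℓ ≥ 0 is the loss. All of these may depend on the dataset in any way. Let 𝓩 = {s ∈ 𝓕 : ℓ(s) = 0}.

**Definition 2** (Soundness, Completeness, and Convexity) On a given dataset, a program is

- *sound* if μ(𝓩) ⊆ 𝓒;
- *complete* if 𝓒 ⊆ μ(𝓩);
- *convex* if 𝓕 is convex and λΩ + ℓ is convex for all λ ≥ 0. In particular, ℓ is then convex.

When no dataset is named, the property is required on every dataset.

## 3 Why do the three properties conflict?

**Theorem 1** (Doran and Ray 2014) *For any n ≥ 1, no MI optimization program for hyperplanes in ℝⁿ is sound, complete, and convex.*

*Proof* Suppose a program has all three properties, and give it the positive bag {−1, 1} and the negative bag {0}. (If n > 1, place these points on the first axis, and read "x" and "slope" as the first coordinates of x and w.) The classifiers 2x − 1 and −2x − 1 are consistent, so by completeness they come from feasible, zero-loss solutions s and s′. Since 𝓕 and ℓ are convex and ℓ ≥ 0, every solution on the segment from s to s′ is feasible and has zero loss. Along this segment, the slope of the corresponding classifier moves continuously from 2 to −2, so somewhere it is 0. That classifier takes the same value on all three instances and therefore gives both bags the same label, contradicting soundness. □

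Intuitively, a line cannot turn from rising to falling without becoming flat. The argument needs less than the theorem assumes. Both starting classifiers are strongly consistent, so completeness is needed only for strongly consistent hyperplanes. The contradiction does not use the margin, so soundness may be weakened to ask only that zero-loss solutions label the bags correctly.

The idea of carrying connectedness through μ is due to Doran and Ray (2014). They use the positive bag {−2, 2} and the negative bag {−1, 1}. Their proof shows that 𝓒 would have to be path-connected, identifies the support vectors in two cases, writes 𝓒 as a union of two regions given by inequalities, and refers to a plot for the fact that no path joins the regions. The proof above needs no description of 𝓒, no case analysis, and no figure. Its only topological ingredient is that a continuous real function on an interval cannot change sign without vanishing. The points −1, 0, and 1 also appear in their paper, arranged as a different, nonseparable dataset that shows one particular algorithm to be unsound.

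Related arguments are known outside MI learning. Guo and Schuurmans (2007) show that convex relaxations of latent variable training give trivial results when they depend on the values of the hidden variables. The idea that an uninformative solution lies between symmetric ones is already present there. De Lara et al. (2024) use the fact that a convex loss cannot vanish exactly on a nonconvex set. That fact settles Theorem 1 when μ is affine, but it is not enough for a general continuous μ.

## 4 Can the argument be reduced or extended?

In this section, instances may lie in any real Hilbert space V, and 𝓗 = V × ℝ. This covers kernels, since we can identify each instance with its feature vector. We count the empty set as connected.

### 4.1 Connectedness is the only obstruction

The "only if" half of the next statement is the observation of Doran and Ray. The converse shows that every dataset on which the three properties conflict has a disconnected set of consistent hyperplanes.

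**Proposition 1** *A given dataset admits a program that is sound, complete, and convex on it if and only if 𝓒 is connected.*

*Proof* For such a program, 𝓒 = μ(𝓩) is a continuous image of a convex set, so it is connected.

Conversely, suppose 𝓒 is connected. If it is empty, take 𝓢 = 𝓕 = 𝓗, μ the identity, Ω = 0, and ℓ = 1.

Otherwise, each choice of one witness per positive bag defines a closed convex set of classifiers, and 𝓒 is the union of these finitely many sets. Discard the empty ones. The rest cannot be split into two nonempty families with disjoint unions, because both unions would be closed. We can therefore list all of them, with repetitions, as Q₀, …, Q_{m−1} so that consecutive sets intersect. Choose h₀, …, h_m with h_k, h_{k+1} ∈ Q_k for each k < m. Let γ : [0, m] → 𝓗 be the piecewise linear path with γ(k) = h_k. Let Π_k be the nearest-point projection onto Q_k, which is continuous.

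Take 𝓢 = ℝ × 𝓗, 𝓕 = [0, m] × 𝓗, and Ω = ℓ = 0. Define

$$\mu(t,h)=\cos^2(\pi t)\,\gamma(t)+\sin^2(\pi t)\,\Pi_k(h)\qquad (k\le t\le k+1,\ 0\le k<m),$$

with μ = h₀ for t ≤ 0 and μ = h_m for t ≥ m. The pieces agree at integer t, so μ is continuous. For k ≤ t ≤ k + 1, the value of μ is a convex combination of two points of Q_k, which gives soundness. For h ∈ Q_k we have μ(k + ½, h) = h, which gives completeness. The program is clearly convex. □

This construction enumerates all choices of witnesses, so it is not an efficient algorithm. It does not conflict with the NP-completeness of deciding whether a consistent hyperplane exists (Diochnos et al. 2012).

### 4.2 Three instances are necessary

Recall that a hyperplane can take any prescribed values on a finite, affinely independent set.

**Lemma 1** *If the distinct instances of a dataset are affinely independent, or if the dataset has no negative bag, then 𝓒 is connected.*

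*Proof* In either case, some classifier g equals −1 on the instances that occur in negative bags and 1 on all other instances of the dataset. Let f ∈ 𝓒. No witness for f occurs in a negative bag, so g = 1 on these witnesses. Hence every classifier on the segment from f to g is consistent, with the same witnesses. Thus 𝓒 is empty or star-shaped about g. □

**Proposition 2** *Suppose that no program is sound, complete, and convex on a given dataset. Then its bag sizes sum to at least three. If the sum is three, the dataset consists of a positive bag {p, q} and a negative bag {z}, with z strictly between p and q.*

*Proof* By Proposition 1, 𝓒 is disconnected. By Lemma 1, there is a negative bag and the distinct instances are affinely dependent, so there are at least three of them. Some positive bag has two or more instances, since otherwise 𝓒 would be an intersection of halfspaces.

If the sizes sum to three, the bags are therefore a positive bag {p, q} and a negative bag {z}, and the three points are distinct and collinear. Suppose z is not the middle point, say p lies between z and q. Then f(z) ≤ −1 and f(p) ≥ 1 imply f(q) ≥ 1. Thus 𝓒 = {f : f(z) ≤ −1, f(q) ≥ 1}, which is convex, a contradiction. □

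Up to the position and spacing of its points, the dataset in Sect. 3 is therefore the unique smallest one that proves Theorem 1.

### 4.3 Kernels

For other feature spaces, the proof of Theorem 1 carries over with a difference of two predictions in place of the slope.

**Theorem 2** *Fix a kernel, and let Φ ⊆ V be the set of its feature vectors. No MI optimization program for hyperplanes in V is sound, complete, and convex on all datasets drawn from Φ if and only if Φ is affinely dependent.*

*Proof* If Φ is affinely independent, Lemma 1 and Proposition 1 supply a program with all three properties on each dataset.

Otherwise, take a minimal affinely dependent subset of Φ. It is finite, has at least three points, and splits into disjoint sets P and N with

$$\sum_{x\in P}a_x\,x=\sum_{x\in N}a_x\,x,\qquad \sum_{x\in P}a_x=\sum_{x\in N}a_x=1,\qquad a_x>0.$$

Consequently, every classifier f satisfies

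$$\sum_{x\in P}a_x f(x)=\sum_{x\in N}a_x f(x).\tag{1}$$

We may assume that P contains two distinct points p and q. Use the negative bag N, the positive bag {p, q}, and a positive bag {x} for each remaining x ∈ P.

By minimality, some classifier f equals −1 on N and 1 on P ∖ {q}. It is consistent, and (1) gives f(q) = 1 − 2/a_q < f(p). By symmetry, another consistent classifier has f(p) < f(q). As in Theorem 1, a complete and convex program has a segment of feasible, zero-loss solutions along which f(p) − f(q) changes sign. One of these solutions has f(p) = f(q). If its classifier were consistent, it would be at least 1 on all of P and at most −1 on all of N, contradicting (1). So the program is not sound. □

The impossibility thus extends to every kernel with a finite-dimensional feature space and infinitely many distinct feature vectors, such as the nonconstant polynomial kernels on ℝⁿ. It does not extend to the Gaussian kernel. The Gram matrix of that kernel at distinct points is nonsingular (Schölkopf and Smola 2002, Theorem 2.18), so its feature vectors are linearly independent.

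## 5 Conclusion

We have proved the theorem of Doran and Ray by following the slope of a classifier between two solutions of a three-instance problem. No smaller dataset suffices, and every dataset that does suffice has a disconnected set of consistent hyperplanes. For a fixed kernel, the same argument applies exactly when the feature vectors are affinely dependent. In the remaining case, our programs with all three properties only establish existence, and we make no claim about their efficiency or generalization.
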